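# DEPTH COUNTS LOGARITHMICALLY: CONCAVE NETWORKS, COVERAGE, AND MATCHING CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matching rank of a candidate set is the number of historical hyperedges that its members can represent, one each. Coverage counts only the hyperedges they touch. We ask whether a deep network of counts can close this gap. We study networks on the candidate's indicator vector with nonnegative weights and concave nondecreasing activations, known as monotone deep submodular functions. We prove that every such network on $n$ members, whatever its depth and width, is within a factor $1+2\lceil\log_2 n\rceil$ of a coverage function, which has one hidden layer. At depth $L$, the worst-case factor is $\Theta(\min\{L,\log n\})$. This collapse yields lower bounds that are independent of network size. Some matching rank on $n$ members has distortion $\Omega(n^{1/10}/\log 2r)$ from every minimum or maximum of $r$ such networks. For general matroid ranks and polynomial $r$, the bound is $\Omega(n^{1/3}/\log^2 n)$. The results concern representation and do not cover signed weights.

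## 1 INTRODUCTION

A hyperedge predictor scores a candidate set using the interactions in which its members have taken part. Anonymous (2026) proposes to measure this support by a maximum matching between members and historical hyperedges. That work constructs hypergraphs on which matching features differ while pairwise and coverage features agree. In its experiments, however, controls based on coverage and counts perform almost equally well. This leaves a basic question: does matching supply something that a sufficiently deep network of counts cannot?

Simple cases suggest that counts might suffice. Counting hyperedges overvalues one member who belongs to five of them. Counting members overvalues five members who share a single hyperedge. A truncated sum corrects either error, and nested truncated sums handle any hierarchy of capacities exactly. Allowing arbitrary sharing of units, nonnegative weights, and concave activations gives the deep submodular functions of Dolhansky & Bilmes (2016). This class grows strictly with every added layer (Bilmes & Bai, 2017). Its networks may be exponentially large and may be tailored to the hypergraph.

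We determine, up to a constant, how much this depth is worth in multiplicative approximation. Every network in the class is within a logarithmic factor of a coverage function, and the logarithm is necessary. The proof turns the network into a laminar matroid, keeps one basis for each member, and merges the remaining elements at random in order of size. The number of layers disappears from the bound because an element's part can double only logarithmically often.

We then use the collapse to answer the question about matching. There is a support hypergraph whose matching rank is polynomially far from every network in the class. The gap remains polynomial for the minimum or maximum of $2^{n^{c}}$ networks, for any fixed $c<1/10$. To our knowledge, these are the first lower bounds on distortion that grow with $n$ and hold for deep submodular functions of unrestricted size and depth. The collapse also shows that the class has logarithmic approximations of quadratic width, which can be learned from polynomially many examples.

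## 2 RELATED WORK

**Concave networks.** Deep submodular functions were introduced by Dolhansky & Bilmes (2016), and related architectures are used for subset selection (De & Chakrabarti, 2022). Bilmes & Bai (2017) show that they include laminar matroid ranks, form a strict depth hierarchy, and omit the cycle matroid of $K_4$. These separations concern exact representation. Hosseini et al. (2024) obtain every monotone submodular function by taking a minimum of sufficiently many networks. Theorems 3 and 5 bound the number required even for coarse approximation. With signed weights, polynomial-size ReLU networks compute maximum flows exactly (Hertrich & Sering, 2023), so some restriction on the architecture is necessary.

**Approximation between function classes.** Devanur et al. (2013) approximate one truncated sum by a coverage function within the optimal factor $e/(e-1)$. Iterating that estimate gives $(e/(e-1))^L$ at depth $L$. Coverage functions have small approximate representations (Badanidiyuru et al., 2012), whereas general matroid ranks do not (Balcan & Harvey, 2018). The latter result already limits networks with short descriptions. It does not by itself apply to unrestricted networks, or to matching ranks, which have short descriptions of their own.

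**Partitions, trees, and contracting matchings.** Random reductions to partition matroids are a standard tool for secretary problems (Korula & Pál, 2009). The reduction for laminar matroids by Jaillet et al. (2013) uses a sample of the input; ours is chosen before the candidate. Our doubling argument is that of union by size (Tarjan, 1975). The tightness example is motivated by the relation between percolation and conductance on trees (Lyons, 1992). Our support system adapts the matching contractors of Assadi et al. (2024). Hiding information by deleting parts of such a graph at random follows Goel et al. (2012).

## 3 CONCAVE NETWORKS AND COVERAGE

### 3.1 Assignable support

Let $V$ be a set of $n$ members. A *support system* is a bipartite graph between members and resources, where the resources are historical hyperedges. For $S\subseteq V$, the *matching rank* $\nu(S)$ is the size of a largest matching whose members lie in $S$. It is the rank function of a transversal matroid (Edmonds & Fulkerson, 1965). The root query of Anonymous (2026) is this rank, restricted to eligible members and capped at the root's support level.

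A *coverage function* has the form

$$g(S)=\sum_{\varnothing\ne T\subseteq V}w_T\,\mathbf 1[S\cap T\ne\varnothing],\qquad w_T\ge0. \tag{1}$$

Its *width* is the number of nonzero weights. The weights may depend arbitrarily on the support system.

The *distortion* between nonnegative set functions $F$ and $G$ is the least $\alpha\ge1$ such that $\lambda G\le F\le\alpha\lambda G$ on all sets, for some $\lambda>0$. It is infinite if there is no such $\alpha$.

### 3.2 The network class

A *concave network* receives the indicator vector $x$ of $S$ and computes finitely many units

$$z_i=\phi_i\Big(\sum_{u\in V}a_{iu}x_u+\sum_{j<i}b_{ij}z_j\Big),\qquad a_{iu},b_{ij}\ge0. \tag{2}$$

Each activation $\phi_i:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\phi_i(0)=0$. The output $F(S)$ is a nonnegative linear combination of inputs and units. The *depth* is the largest number of units on a directed path. An *ensemble of size $r$* is the pointwise minimum, or the pointwise maximum, of $r$ concave networks.

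Coverage functions have depth one, since $\mathbf 1[S\cap T\ne\varnothing]=\min\{1,\sum_{u\in T}x_u\}$. The class contains sum and max pooling of arbitrary nonnegative member embeddings. It also contains any number of message-passing rounds on $x$ that use nonnegative operators and the activations above. It excludes subtraction, attention, and division by candidate-dependent quantities. In particular, it excludes the signed readouts trained by Anonymous (2026).

### 3.3 The collapse construction

The construction has three steps.

**Tokens.** After rounding and scaling, the network becomes a finite set $E$ of tokens, each labeled by a member. A forest of nodes $a$ specifies nested or disjoint sets $E_a\subseteq E$ with positive integer capacities $c_a$. A set $I$ is *independent* if $|I\cap E_a|\le c_a$ for every $a$. The network's value on $S$ is the size of a largest independent set with labels in $S$.

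**One basis per member.** For each member, retain a maximal independent set of its tokens and discard the rest. This preserves every value. The retained tokens satisfy

$$|E_a|\le n\,c_a\qquad\text{for every }a. \tag{3}$$

**Merging by size.** Start with the partition into single tokens, and process children before parents. If $E_a$ currently consists of more than $c_a$ parts, call $c_a$ largest parts *hosts* and the others *guests*. Each guest independently chooses a uniformly random host and merges with it.

The resulting coverage function counts the expected number of final parts that contain a token labeled in $S$.

## 4 STRUCTURAL PROPERTIES

We first determine the effect of depth, then derive the separations. Appendix A contains all proofs.

**Theorem 1 (Collapse to coverage).** *For every concave network $F$ of depth $L$ on $n$ members, there is a coverage function $g$ such that*

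$$g(S)\le F(S)\le\big(1+2\min\{L,\lceil\log_2n\rceil\}\big)\,g(S)\qquad\text{for all }S\subseteq V. \tag{4}$$

*The factor $1+2\lceil\log_2n\rceil$ also applies to finite pointwise limits of concave networks.*

By Eq. (3), every guest contains fewer than $n$ tokens. Its part at least doubles when it merges, so each token is a guest at most $\lceil\log_2n\rceil$ times. On each occasion it meets, in expectation, at most one new token of any fixed independent set. A token may be a host arbitrarily often, but those collisions are charged to the guests.

**Theorem 2 (Tightness at every depth).** *For every $L\ge1$, some concave network of depth $L$ on $4^L$ members has distortion at least $(L+2)/9$ from every coverage function. Hence, for $n\ge2$, the worst-case distortion from depth $L$ to coverage is $\Theta(\min\{L,\log n\})$.*

The example is a laminar matroid rank. Together with Theorem 1, it shows that approximating all concave networks within a constant requires depth $\Omega(\log n)$.

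**Theorem 3 (Matching capacity beyond concave networks).** *There is a constant $c>0$ with the following property. For every sufficiently large $n$, some support system has $n$ members, fewer than $n$ resources, and a matching rank $\nu$ whose distortion from every ensemble of size $r$ is at least*

$$c\,\frac{n^{1/10}}{\log(2r)}\qquad\text{for every }r\ge1. \tag{22}$$

*The rank $\nu$ is the root query of a simple hypergraph.*

The system contains equally sized blocks of members. Some are perfectly matchable, while the others have small rank on average. A coverage function can separate the two kinds only by assigning large values to single members. Random unions of blocks and members extend the obstruction to ensembles. The networks in the ensemble have no size or depth restriction.

**Corollary 4 (Width and sample complexity).** *Let $\kappa_n=2+4\lceil\log_2n\rceil$. Every concave network has distortion at most $\kappa_n$ from a coverage function of width at most $27n(n+1)$. For every distribution on candidates,*

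$$O\Big(\frac{n^3+n^2\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big)$$

*independent labeled examples suffice to find, with probability at least $1-\delta$, a function $h$ satisfying $h\le F\le\kappa_nh$ on candidates of total probability at least $1-\varepsilon$. No running-time bound is asserted.*

**Theorem 5 (General matroid ranks).** *For sufficiently large $n$ and $1\le r\le2^{n^{1/4}}$, some matroid rank on $n$ members has distortion*

$$\Omega\Big(\frac{n^{1/3}}{\log n\,\log(rn)}\Big)$$

*from every ensemble of size $r$.*

Thus the cube-root lower bound of Balcan & Harvey (2018) for short descriptions extends, up to a logarithm, to concave networks of unlimited size.

## 5 CONCLUSION

In multiplicative approximation, depth gives a concave network a worst-case advantage of $\Theta(\log n)$ over a single coverage layer. Matching can have a polynomial advantage over every such network. An architecture that approximates assignable support on all hypergraphs therefore needs an ingredient beyond nonnegative sums and concave activations. These are worst-case statements and do not predict accuracy on a particular dataset. We leave open the optimal exponent in Theorem 3 and the efficient computation of the function in Theorem 1 from a given network.

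## AI USE STATEMENT

An AI system produced this manuscript and its proofs. They have not been independently refereed.

## A PROOFS AND CONSTRUCTIONS

Coverage functions and matching ranks are monotone and subadditive. We also use two closure properties of a coverage function $g$.

- The marginal function $g(S\mid X)=g(X\cup S)-g(X)$ is a coverage function. It is obtained by deleting the terms whose sets meet $X$.
- The function $1-e^{-g}$ is a coverage function. Select each $T$ independently with probability $1-e^{-w_T}$. The union of the selected sets meets $S$ with probability $1-e^{-g(S)}$.

### A.1 From networks to tokens

On Boolean inputs, the argument of a unit takes finitely many values $0=t_0<t_1<\dots<t_p$. Let $\sigma_i$ be the slope of its activation between $t_{i-1}$ and $t_i$, and put $\sigma_{p+1}=0$. Concavity and monotonicity give $\sigma_i\ge\sigma_{i+1}$. At all these values,

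$$\phi(t)=\sum_{i=1}^p(\sigma_i-\sigma_{i+1})\min\{t,t_i\}.$$

Copy shared subexpressions and move multipliers inward using $\lambda\min\{t,c\}=\min\{\lambda t,\lambda c\}$. This expresses $F$ as a finite formula built from leaves $wx_u$, sums, and truncations $\min\{c,\cdot\}$. All parameters $w,c$ are positive, and each root-to-leaf path contains at most $L$ truncations.

For a positive integer $Q$, replace every parameter $w$ or $c$ by $\lceil Qw\rceil$ or $\lceil Qc\rceil$. Call the resulting function $F_Q$. The formula is continuous and positively homogeneous in its parameters, so $F_Q/Q\to F$ pointwise.

Replace each leaf by as many tokens as its integer weight, labeled by its member. For a truncation node $a$, let $E_a$ be the tokens below it and $c_a$ its capacity. The independent sets of Section 3.3 form a laminar matroid (Fife & Oxley, 2017). Write $\rho$ for its rank and $E(S)$ for the tokens labeled in $S$. Then

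$$F_Q(S)=\rho(E(S)).$$

This follows by induction on the formula. At a sum, largest feasible sets in the disjoint subformulas can be combined. At a truncation, a largest feasible set is reduced to size $c_a$ if necessary.

Choose a basis $B_u$ of $E(\{u\})$ for each member. Every token labeled $u$ lies in the closure of $B_u$. Therefore

$$F_Q(S)=\rho\Big(\bigcup_{u\in S}B_u\Big).$$

Discard all tokens outside these bases. Each basis has at most $c_a$ tokens in $E_a$, which proves Eq. (3).

### A.2 Proof of Theorem 1

Run the merging procedure on the retained tokens. When node $a$ is processed, every earlier merge took place at a descendant of $a$ or in a disjoint subtree. Thus $E_a$ is a union of current parts, and the procedure is well defined. Let $g_Q(S)$ be the expected number of final parts meeting $E(S)$. Each part contributes one term of Eq. (1), indexed by its set of labels, so $g_Q$ is a coverage function.

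**Upper estimate.** After $a$ is processed, at most $c_a$ parts meet $E_a$. Later merges cannot increase this number. Hence any selection of tokens from distinct final parts is independent. Selecting a token labeled in $S$ from every part that has one gives $g_Q(S)\le F_Q(S)$.

**Number of guest visits.** Put $K=\min\{L,\lceil\log_2n\rceil\}$. A guest $P$ at node $a$ is no larger than any of the $c_a$ hosts. By Eq. (3),

$$(c_a+1)|P|\le|E_a|\le nc_a,$$

so $|P|<n$. After the merge, the part containing $P$ has size at least $2|P|$. When a token belongs to a guest for the $i$th time, that guest therefore has size at least $2^{i-1}$ and less than $n$. This gives $i\le\lceil\log_2n\rceil$. A token also lies below at most $L$ nodes. In every outcome, it belongs to a guest at most $K$ times.

**Collisions.** Fix a nonempty independent set $I$. Let

$$Z=\sum_P|P\cap I|^2$$

count the ordered pairs of tokens of $I$ that share a part. Initially $Z=|I|$.

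Condition on the partition just before node $a$, and fix a token $e\in I$ in a guest. Any token of $I\cap E_a$ in another part joins $e$ with probability $1/c_a$, whether that part is a host or a guest. The expected number of new partners of $e$ is thus at most $|I\cap E_a|/c_a\le1$.

Distinct hosts do not merge at $a$, so every new pair contains a token from a guest. The expected increase in $Z$ is at most twice the number of tokens of $I$ in guests. Summing over nodes gives

$$\mathbb E Z\le(1+2K)|I|$$

for the final partition. By Cauchy–Schwarz, at least $|I|^2/Z$ parts meet $I$. By Jensen's inequality, their expected number is at least $|I|/(1+2K)$.

If $F_Q(S)>0$, take $I\subseteq E(S)$ of size $F_Q(S)$. We obtain $F_Q(S)\le(1+2K)g_Q(S)$, which is trivial when $F_Q(S)=0$.

**Passing to the limit.** The weights of $g_Q/Q$ lie in a space of dimension $2^n-1$. Their sum is $g_Q(V)/Q\le F_Q(V)/Q$, which is bounded. A convergent subsequence gives a coverage function satisfying Eq. (4). The same compactness argument applies to any pointwise convergent sequence of networks with a finite limit. □

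### A.3 Proof of Theorem 2

Take a complete four-ary tree of height $L$ whose leaves are the members. A leaf $u$ computes $x_u$. A node of height $h\ge1$ computes the sum of its children, truncated at $2^h$. Let $F$ be the root value. Write $V_w$ for the leaves below $w$ and $h(w)$ for its height. Then $F(V_w)\le2^{h(w)}$.

Grow a random leaf set $R_w$ from $w$ by keeping a uniformly random pair of children at each kept internal node, independently. The set $R$ grown from the root always has $F(R)=2^L$.

Fix $T\subseteq V$, and define

$$p_w=\Pr[R_w\cap T\ne\varnothing],\qquad y_w=p_w+\tfrac16p_w^2,\qquad N_w=\sum_{w'}2^{h(w')-h(w)}\mathbf 1[V_{w'}\cap T\ne\varnothing].$$

The last sum runs over $w$ and its descendants. We claim that

$$y_w\le a_{h(w)}N_w,\qquad a_h=\frac9{(h+1)(h+2)}. \tag{5}$$

Both sides vanish when $V_w\cap T=\varnothing$. At a leaf in $T$, the claim reads $7/6\le9/2$.

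Let $w$ have height $h\ge1$, meet $T$, and have children $1,\dots,4$. Put $\xi=\frac12\sum_ip_i$ and $\bar y=\frac12\sum_iy_i$. Inclusion–exclusion gives

$$p_w=\xi-\tfrac16\sum_{i<j}p_ip_j\le\xi.$$

Consequently,

$$\bar y-y_w\ge\tfrac1{12}\sum_ip_i^2+\tfrac16\sum_{i<j}p_ip_j-\tfrac16\xi^2=\tfrac16\xi^2\ge\tfrac19\bar y^2.$$

The last step uses $\bar y\le7\xi/6$. For any $\theta$, we have $\theta\bar y\le\bar y^2/9+9\theta^2/4$. Taking $\theta=2/(h+2)$ yields

$$y_w\le\frac h{h+2}\,\bar y+\frac9{(h+2)^2}.$$

Since $N_w=1+\frac12\sum_iN_i$, induction gives $\bar y\le a_{h-1}(N_w-1)$. Moreover, $ha_{h-1}/(h+2)=a_h$ and $9/(h+2)^2\le a_h$. This proves Eq. (5).

Now let $g\le F$ be a coverage function. Apply Eq. (5) at the root, multiply by the weight of $T$ in $g$, and sum over $T$:

$$\mathbb E\,g(R)\le a_L\sum_w2^{h(w)-L}g(V_w)\le a_L\sum_{h=0}^L4^{L-h}\,2^{h-L}\,2^h=\frac{9\cdot2^L}{L+2}.$$

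Some $R$ therefore has $F(R)\ge(L+2)g(R)/9$. For general $n$ and $L$, use height $\min\{L,\lfloor\log_4n\rfloor\}$ and leave the remaining members unused. Theorem 1 gives the matching upper bound. □

### A.4 The support system for Theorem 3

It suffices to treat $n=4^m$ for large $m$. Other sizes follow by adding isolated members and adjusting the constant. Set

$$q=2^m,\qquad d=\big\lceil(4/3)^{m/2}\big\rceil,\qquad V=(\{0,1\}^2)^m.$$

Thus a member is a list of $m$ pairs of bits, and $n=q^2$.

For $t\in\{0,1\}^m$, let $u[t]\in\{0,1\}^m$ select entry $t_i$ from the $i$th pair of $u$. Write $\bar t$ for the complement of $t$. The two strings $u[t]$ and $u[\bar t]$ determine $u$.

For independent uniform strings at Hamming distance $\Delta$, we have $\mathbb E\,2^{-\Delta}=(3/4)^m$. We can therefore fix *directions* $t_1,\dots,t_d$ whose distances satisfy

$$\sum_{j\ne k}2^{-\Delta_{jk}}\le d^2(3/4)^m\le4. \tag{6}$$

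The sum is over ordered pairs. Direction $j$ partitions $V$ into $q$ *blocks* of size $q$:

$$A_{j,b}=\{u:u[\bar t_j]=b\},\qquad b\in\{0,1\}^m.$$

Blocks are distinguished by their indices, even if two have the same members.

**Active blocks.** Declare each block *active* independently with probability $1/2$. For nonempty $T\subseteq V$, let $D_T$ be the number of active blocks meeting $T$ minus twice the number of inactive blocks meeting $T$. Since $\frac12(\frac32+\frac49)<1$, we have $\mathbb E(3/2)^{D_T}\le1$. Hence

$$\Pr[D_T>8m|T|]\le(2/3)^{8m|T|}\le n^{-2|T|}.$$

These probabilities sum to at most $(1+n^{-2})^n-1=o(1)$. By Hoeffding's inequality, the probability that some direction has fewer than $q/4$ active blocks is at most $de^{-q/8}=o(1)$. Fix an outcome in which none of these events occurs.

Define a measure $\mu$ that gives weight $2$ to each inactive block and weight $8m$ to each singleton. Multiplying $D_T\le8m|T|$ by coverage weights and summing gives

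$$\sum_{A\text{ active}}g(A)\le\int g\,d\mu\qquad\text{for every coverage function }g. \tag{7}$$

**Resources.** Introduce a resource $(j,a)$ for each $j\le d$ and $a\in\{0,1\}^m$. There are $dq<n$ resources. Join $u$ to $(j,u[t_j])$ exactly when the block of direction $j$ containing $u$ is active.

An inactive block of direction $j$ has no neighbors of direction $j$. For $k\ne j$, the string $u[t_k]$ is constant on that block in $\Delta_{jk}$ positions. The block therefore has at most $q\sum_{k\ne j}2^{-\Delta_{jk}}$ neighbors. By Eq. (6), the ranks of all inactive blocks sum to at most $4n$. Singletons have rank at most one, so

$$\int\nu\,d\mu\le8n+8mn\le16mn. \tag{8}$$

Next take $z$ active blocks from distinct directions. Assign each member of their union through one selected block containing it. Members assigned through the same block have different strings $u[t_j]$, so the assignment is a matching.

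Blocks of directions $j\ne k$ share at most $q2^{-\Delta_{jk}}$ members, because both bits are fixed wherever the directions differ. Equation (6) now gives

$$\nu(A_1\cup\dots\cup A_z)=|A_1\cup\dots\cup A_z|\ge(z-2)q. \tag{9}$$

### A.5 Proof of Theorem 3

Let an ensemble of size $r$ have distortion $\alpha$ from $\nu$. Theorem 1 replaces each network by a coverage function within the factor $\kappa=4m+1$. After rescaling, the corresponding minimum or maximum of coverage functions $g_1,\dots,g_r$ approximates $\nu$ within $\alpha\kappa$.

**Maximum.** Normalize so that $g_i\le\nu\le\alpha\kappa\max_ig_i$. For each direction $j$, choose an active block $A_j$ independently and uniformly. Let $Y=\bigcup_jA_j$. Equations (7) and (8) give

$$\sum_j\mathbb E\,g_i(A_j)\le\frac4q\sum_{A\text{ active}}g_i(A)\le64mq.$$

The variables $g_i(A_j)/q$ are independent over $j$ and lie in $[0,1]$, where $e^s\le1+2s$. Subadditivity therefore gives

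$$\mathbb E\,e^{g_i(Y)/q}\le e^{128m}.$$

Summing over $i$ shows that some $Y$ has $\max_ig_i(Y)\le q(128m+\ln r)$. Equation (9) gives $\nu(Y)\ge(d-2)q$. Thus

$$\alpha\kappa\ge\frac{d-2}{128m+\ln r}. \tag{10}$$

**Minimum.** Normalize so that $\nu\le g_i$ for all $i$ and $\min_ig_i\le\alpha\kappa\nu$. Let $M\ge q$ be the total mass of $\mu$. Draw $N=\lceil M/q\rceil$ sets independently from $\mu/M$, and let $X_s$ be the union of the first $s$. By subadditivity and Eq. (8),

$$\mathbb E\,\nu(X_N)\le\frac NM\,16mn\le32mq. \tag{11}$$

Fix $g=g_i$ and any set $X$ with $g(X)\le dq/48$. Let $J$ be the set of directions that have an active block $A$ with $g(A\mid X)\le q/2$. Choose one such block in each direction of $J$. Equation (9), the inequality $\nu\le g$, and subadditivity of the marginal function give

$$(|J|-2)q\le\frac{dq}{48}+\frac{|J|q}2.$$

Hence $|J|\le d/24+4\le d/2$ for large $m$.

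The function $h_X(B)=1-e^{-g(B\mid X)/q}$ is a coverage function. It exceeds $1/3$ on every active block whose direction is outside $J$. There are at least $(d/2)(q/4)$ such blocks. By Eq. (7), a set $B$ drawn from $\mu/M$ satisfies $\mathbb E\,h_X(B)\ge dq/(24M)$. It follows that

$$\mathbb E_B\,e^{-g(X\cup B)/q}\le e^{-g(X)/q}\,e^{-dq/(24M)}. \tag{12}$$

Put $\Phi_s=e^{-g(X_s)/q}\,\mathbf 1[g(X_s)\le dq/48]$, so $\Phi_0=1$. Once the indicator vanishes, it stays zero by monotonicity. Applying Eq. (12) at each step gives $\mathbb E\Phi_N\le e^{-d/24}$. Whenever the indicator is one, $\Phi_N\ge e^{-d/48}$. Therefore

$$\Pr[g(X_N)\le dq/48]\le e^{-d/48}.$$

Suppose $2r<e^{d/48}$. With probability greater than $1/2$, every $g_i(X_N)$ exceeds $dq/48$. By Eq. (11), $\nu(X_N)\le64mq$ with probability at least $1/2$. Both events hold in some outcome, so

$$\alpha\kappa\ge\frac d{3072\,m}. \tag{13}$$

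If instead $2r\ge e^{d/48}$, then $\alpha\ge1\ge d/(48\ln2r)$.

In every case, $\alpha=\Omega\big(d/(m^2\log2r)\big)$. Finally, $d\ge n^\gamma$ with $\gamma=\frac12\log_4(4/3)>0.103$. Thus $d/m^2\ge n^{1/10}$ for large $m$, which proves the stated distortion bound. The next subsection realizes $\nu$ as a root query.

### A.6 Realization as a root query

The unit-capacity levels of Anonymous (2026) form the greatest integer vector $R$ with the following property. Each node $v$ can assign $R_v$ incident hyperedges to distinct other members whose levels are at least $R_v-1$. The query at $v$ uses those eligible members and is capped at $R_v$.

Add a root $v$. For each resource $e$ with neighborhood $N(e)\subseteq V$, add a new marker node $h_e$ and the hyperedge $\{v,h_e\}\cup N(e)$. Also add every two-member hyperedge on $V$. The markers make the hypergraph simple.

Assign level $n-1$ to the members, level $\nu(V)$ to the root, and level zero to the markers. This vector has the required property: members use their two-member hyperedges, and the root uses a maximum matching. Hence $R_u\ge n-1$ on $V$ and $R_v\ge\nu(V)$. The root has degree less than $n$, so $R_v\le n-1$. Every member is therefore eligible, and the cap is inactive on subsets of $V$. The root query equals $\nu$. □

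### A.7 Proof of Corollary 4

**Width.** We apply importance sampling to the function $g$ from Theorem 1, as in Badanidiyuru et al. (2012). The case $g=0$ is immediate. For $w_T>0$, let $m_T=\min_{u\in T}g(\{u\})$, and put $Z=\sum_Tw_T/m_T$. Charging each term to a minimizing member gives $Z\le n$.

Draw $T$ with probability $w_T/(m_TZ)$ and form $Zm_T\mathbf 1[S\cap T\ne\varnothing]$. This variable has mean $g(S)$ and lies in $[0,ng(S)]$. Average $W=27n(n+1)$ independent draws. By the Chernoff bound, the average leaves $[\frac23g(S),\frac43g(S)]$ with probability at most $2e^{-W/(27n)}$.

A union bound over all $S$ has total $(2/e)^{n+1}<1$. Some average therefore has distortion at most two from $g$, and at most $\kappa_n$ from $F$.

**Counting threshold patterns.** Fix $k$ candidates and a threshold for each. Once the $W$ sets in Eq. (1) are fixed, the coverage functions lie in a vector space of dimension at most $W$. Their comparisons with the thresholds have VC dimension at most $W$ (Dudley, 1978). By Sauer's lemma, coverage functions of width at most $W$ produce at most

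$$2^{nW}(k+1)^W \tag{14}$$

comparison patterns. This holds for either direction of comparison, strict or weak.

**Learning.** Given $N$ examples, choose any coverage function $h$ of width at most $W$ that satisfies $h\le F\le\kappa_nh$ on the sample. Such a function exists by the first part. An error is a failure of one of two threshold comparisons, so Eq. (14) bounds the number of error patterns on $2N$ candidates by $\Pi=2^{2nW}(2N+1)^{2W}$.

For $N\ge8/\varepsilon$, the double-sampling bound of Blumer et al. (1989) says that a consistent hypothesis with error greater than $\varepsilon$ exists with probability at most $2\Pi\,2^{-\varepsilon N/2}$. The stated sample size makes this at most $\delta$. □

### A.8 Proof of Theorem 5

We use the following theorem of Balcan & Harvey (2018). For $8\le k=2^{o(n^{1/3})}$, there is a family $\mathcal A$ of $k$ subsets of $[n]$, each of size $s=\Theta(n^{1/3})$, with this property. For every $\mathcal B\subseteq\mathcal A$, some matroid rank $\rho_{\mathcal B}$ equals $b=O(\log k)$ on $\mathcal B$ and $s$ on $\mathcal A\setminus\mathcal B$.

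Take $k=rn^4$. Suppose that every $\rho_{\mathcal B}$ has an ensemble of size $r$ with distortion less than $s/(b\kappa_n)$. Replace its networks using Corollary 4 and rescale. The resulting ensemble $G$ consists of coverage functions of width at most $W$ and satisfies

$$\mathcal B=\{A\in\mathcal A:G(A)<s\}.$$

Thus $\mathcal B$ is a union or an intersection of $r$ threshold patterns. By Eq. (14), the number of such families is at most

$$2\big(2^{nW}(k+1)^W\big)^r=2^{O(rn^3)}<2^k$$

for large $n$. This contradicts the existence of $2^k$ choices of $\mathcal B$. Some matroid therefore has distortion at least $s/(b\kappa_n)=\Omega\big(n^{1/3}/(\log n\log(rn))\big)$ from every ensemble of size $r$. □
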